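\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Mix}{\textnormal{\textsc{Mix}}}
\newcommand{\Watch}{\textnormal{\textsc{Watch}}}
\newcommand{\Guard}{\textnormal{\textsc{Guard}}}

\title{The Memory--Regret Tradeoff of\\ Online Convex Optimization over the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
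\maketitle

\begin{abstract}
Recent work has determined how much memory is needed to compete with the best of $n$ experts: with $S$ bits, the optimal regret over $T$ rounds is $\sqrt{nT/S}$, up to logarithmic factors. However, this result concerns linear losses that are fixed in advance. The usual linearization does not extend it to convex losses, because gradients depend on the learner's own decisions. In this paper, we determine the tradeoff for competing with the best \emph{convex combination} of the experts. For oblivious convex losses on the simplex that are $G$-Lipschitz and $\beta$-smooth in the $\ell_1$-norm, the minimax regret is
\[
\Tt\Big(\min\big\{GT,\ G\sqrt{nT/S}+\beta T/S\big\}\Big)
\]
for every $\mathrm{polylog}(nT)\le S\le n/8$. Combining existing tools gives only $\Ot((n/S)^{1/3}T^{2/3}+T/S)$ when $G=\beta=1$. Our algorithm is a chain of Frank--Wolfe stages, each with polylogarithmic memory on average. Promising coordinates are passed to later stages and never to earlier ones. Every stage therefore faces oblivious losses, while the cost of searching the $n$ coordinates is shared by the whole chain. As consequences, we obtain the minimax regret of memory-bounded online least squares, and of linear prediction with nonsmooth Lipschitz losses, where $T/S$ is replaced by $T/\sqrt{S}$.
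\end{abstract}

\section{Introduction}
Many prediction problems ask for a good mixture of a large number of features, assets or base predictors. They are naturally modeled as online convex optimization (OCO) over the probability simplex $\X\subset\mathbb{R}^n$. In round $t$, the learner picks $x_t\in\X$, then sees a convex function $f_t$ and pays $f_t(x_t)$. Its performance is measured by the regret
\begin{equation}\label{eq:regret}
\Reg_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\X}\sum_{t=1}^T f_t(u).
\end{equation}
Examples include portfolio selection \citep{Cover91,Helmbold98} and least-squares or logistic regression under an $\ell_1$ constraint. The exponentiated gradient (EG) algorithm \citep{KW97} has $O(\sqrt{T\log n})$ regret when gradients are bounded, so a huge $n$ is statistically harmless. It is not harmless for memory, since EG stores $n$ weights.

For linear losses, the best $u$ is a vertex and the problem becomes prediction with expert advice. In this case the role of memory is well understood. After the work of \citet{SWXZ22} and \citet{PZ23}, \citet{PR23} proved that $S$ bits suffice for $\Ot(\sqrt{nT/S})$ regret against an oblivious adversary, which is optimal. Here and below, $\Ot$ and $\Tt$ hide powers of $\log(nT)$. They also asked whether such results lead to sublinear-space algorithms for the problems in learning and optimization that use experts as a subroutine. OCO over the simplex is a basic problem of this kind, and as far as we know its tradeoff has remained open.

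There are two natural attempts. The first is to give the gradient $\nabla f_t(x_t)$ to a low-memory experts algorithm. These linear losses are not oblivious even when the $f_t$ are, and against adaptive losses roughly $\sqrt n$ bits are needed for any sublinear regret \citep{PR23}. The second is online gradient boosting \citep{BHKL15}, which simulates $K$ Frank--Wolfe steps by $K$ experts algorithms. The losses of each copy depend only on the earlier copies, so they are oblivious to it. However, each copy gets only $S/K$ bits. For smooth losses the regret is $\Ot(\sqrt{nKT/S}+T/K)$, and the best choice of $K$ gives
\begin{equation}\label{eq:baseline}
\Ot\big((n/S)^{1/3}T^{2/3}+T/S\big).
\end{equation}
We show that dividing the memory in this way is unnecessary, and we obtain matching upper and lower bounds.

\paragraph{Smooth Losses.} For convex losses that are $G$-Lipschitz and $\beta$-smooth in the $\ell_1$-norm, we prove the following.
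\begin{compactitem}
\item An algorithm with $S$ bits has regret $\Ot(G\sqrt{nT/S}+\beta T/S)$ with high probability (Theorem~\ref{thm:upper}). It runs in polynomial time and evaluates $O(S)$ partial derivatives per round.
\item For $S\le n/8$ and all $G$, $\beta$ and $T$, no algorithm improves on the minimum of this bound and the trivial bound by more than logarithmic factors (Theorem~\ref{thm:lower}).
\end{compactitem}
The case $\beta=0$ is the tradeoff of \citet{PR23}. When $G=\beta=1$, average regret $\epsilon$ requires about $1/\epsilon$ bits. With that much memory it is reached after $\Tt(n/(S\epsilon^2))$ rounds, whereas \eqref{eq:baseline} needs $\Ot(n/(S\epsilon^3))$.

\paragraph{Linear Prediction.} For online least squares over the simplex, the minimax regret is $\Tt(\min\{T,\sqrt{nT/S}+T/S\})$, with no assumption on the data beyond boundedness (Corollary~\ref{cor:ls}). For Lipschitz losses of a linear predictor, a class that contains the absolute and hinge losses, the term $T/S$ becomes $T/\sqrt S$ (Corollary~\ref{cor:lip}).

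\paragraph{Chains of Experts Problems.} The upper bounds rest on a result about linear losses (Theorem~\ref{thm:chain}). Consider $K\le n$ experts problems played in parallel, where the losses of each problem may depend arbitrarily on the randomness used for the earlier ones. Independent learners with polylogarithmic memory guarantee a total regret of $\Ot(K\sqrt{nT})$. With $\Ot(K)$ bits overall, we achieve a total regret of $\Ot(\sqrt{nKT})$ against every expert that is used for all $K$ problems.

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:upper} develops the algorithm and states its guarantees. Section~\ref{sec:lower} gives the lower bound and the results for linear prediction. All proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} lists some open questions.

\section{Related Work}\label{sec:related}
Our problem draws on three lines of research: memory-bounded experts, online boosting, and memory bounds in statistics and optimization.

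\subsection{Memory-Bounded Experts}
\citet{SWXZ22} introduce the streaming experts problem, prove the $\Omega(\sqrt{nT/S})$ lower bound, and match it for random-order streams. \citet{PZ23} obtain sublinear regret in sublinear space for arbitrary oblivious losses, and \citet{ACNS23} improve their tradeoff. \citet{PR23} attain the optimal rate. Later work treats interval regret and limited feedback \citep{BGWWZ26,BCC26,Xing26}. All of these papers compare the learner with a single expert.

We use two ideas from this literature. The first, from \citet{PZ23} and \citet{PR23}, is to count the moments at which an expert would have been retained had it been sampled. The second, from \citet{PR23}, is to call an expert \emph{covered} if switching among other experts matches its loss. A doubling argument then shows that few experts can be mutually uncovered, and our Lemma~\ref{lem:cover} is a variant of it. \citet{PR23} also move experts between threads that process one loss sequence at different time scales. In our setting every stage has its own loss sequence, which depends on the stages before it, and we need a different argument to show that sharing helps.

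\subsection{Frank--Wolfe Methods and Online Boosting}
The Frank--Wolfe method \citep{FW56} minimizes a smooth function on the simplex to accuracy $O(1/K)$ with $K$ vertices, and this sparsity is optimal \citep{Clarkson10,Jaggi13}. Assigning one online linear learner to each step is the basis of online gradient boosting \citep{BHKL15}, Meta-Frank--Wolfe \citep{CHK18} and boosting for OCO \citep{HS21}. We use this outer loop unchanged. These works treat the linear learners as separate black boxes, which under a memory constraint leads to \eqref{eq:baseline}.

\subsection{Memory Bounds in Statistics and Optimization}
\citet{Shamir14} bounds how fast a memory-limited algorithm can detect one biased coordinate. Our Lemma~\ref{lem:detect} follows his argument. \citet{SD15} study sparse linear regression with bounded memory for independent samples. Their algorithm assumes isotropic features, and their upper and lower bounds differ in the dependence on the accuracy. Other work shows that superlinear memory is needed for the best sample or query complexity at high accuracy \citep{SSV19,MSSV22}. We consider adversarial data and memory that is too small to hold a single dense iterate.

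\section{Smooth Losses over the Simplex}\label{sec:upper}
We begin with the model and the reasoning behind our approach. We then describe three subroutines, assemble them, and state the guarantees.

\subsection{Preliminaries}
\begin{assumption}\label{ass:obl}
The functions $f_1,\dots,f_T$ are convex and differentiable, and they are fixed before the game starts.
\end{assumption}
\begin{assumption}\label{ass:smooth}
For all $t$ and all $x,y\in\X$,
\[
\|\nabla f_t(x)\|_\infty\le G,\qquad f_t(y)\le f_t(x)+\ip{\nabla f_t(x)}{y-x}+\frac{\beta}{2}\|y-x\|_1^2 .
\]
\end{assumption}
\begin{definition}\label{def:learner}
An \emph{$S$-bit learner} has states $M_0,\dots,M_T\in\{0,1\}^S$, where $M_0$ is independent of the losses. In round $t$, it computes $x_t$ from $t$, $M_{t-1}$ and fresh randomness. It then computes $M_t$ from the same information together with $f_t$.
\end{definition}
Thus $f_t$ is available only during round $t$, and any random seed that is reused counts as memory. Arithmetic within a round is exact. The lower bounds allow unlimited work within a round, whereas our algorithm uses only $\Ot(S)$ registers.

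We call the coordinates $i\in[n]$ \emph{experts}, and write $e_i$ for the vertices of $\X$. We assume $n\ge2$. By appending zero losses, we also assume that $T\ge2$ is a power of two. For a failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:L}
L=6\lceil\log_2(8nT/\delta)\rceil,\qquad \Lambda=192L^7 .
\end{equation}
Then $L\ge36$, and both $L$ and $8nT/\delta$ are at most $2^{L/6}$. Intervals such as $[s,t)$ and $[s,t]$ consist of integers. An interval $[a,b)\subseteq[1,T]$ is \emph{dyadic} if $b-a$ is a power of two that divides $a-1$. The notation $O(\cdot)$ hides only absolute constants.

Given a loss vector $z_t\in[0,1]^n$, the \emph{mix loss} of $p\in\X$ is $m_t(p)=-\ln\sum_i p(i)e^{-z_t(i)}\in[0,1]$. If $z_t=\eta c_t$ with $c_t\in[0,1]^n$, then Hoeffding's lemma and Jensen's inequality give
\begin{equation}\label{eq:mixlin}
\eta\ip{p}{c_t}-\eta^2/8\le m_t(p)\le\eta\ip{p}{c_t}.
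\end{equation}
Our subroutines receive sets $A_t\subseteq[n]$ of \emph{awake} experts, where $A_t$ is known at the start of round $t$. For a sequence $p=(p_t)$ in $\X$ and an expert $i$, let
\[
Y_i(p;s,t)=\sum_{\tau\in[s,t)}\big(m_\tau(p_\tau)-z_\tau(i)\big).
\]
\begin{definition}\label{def:lead}
The \emph{lead} of $i\in A_t$ over $p$ is
\[
D_t(i;p)=\max\big\{Y_i(p;s,t):\ s\le t,\ i\text{ is awake throughout }[s,t]\big\}\ge0 .
\]
\end{definition}

\subsection{Motivations}
In round $t$, we take $K$ Frank--Wolfe steps from $x_{0,t}=e_1$:
\begin{equation}\label{eq:fw}
x_{r,t}=(1-\gamma_r)x_{r-1,t}+\gamma_r v_{r,t},\qquad \gamma_r=\frac{2}{r+1},\qquad r=1,\dots,K .
\end{equation}
The direction $v_{r,t}\in\X$ is supplied by an online learner that we call \emph{stage} $r$. Its loss vectors, and its regret against expert $i$, are
\begin{equation}\label{eq:cost}
c_{r,t}=\frac{\nabla f_t(x_{r-1,t})+G\mathbf 1}{2G}\in[0,1]^n,\qquad R_r(i)=\sum_{t=1}^T\big(\ip{v_{r,t}}{c_{r,t}}-c_{r,t}(i)\big).
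\end{equation}
The standard analysis, repeated in Section~\ref{sec:pf-upper}, shows that playing $x_t=x_{K,t}$ gives
\begin{equation}\label{eq:fwbound}
\Reg_T\le\frac{4G}{K}\max_{i\in[n]}\sum_{r=1}^K[R_r(i)]_++\frac{8\beta T}{K}.
\end{equation}
The maximum in \eqref{eq:fwbound} stands outside the sum. An expert is therefore harmful only if it beats many stages, and each of those stages has a chance to notice it. Once noticed, it can be announced to other stages. We announce it only to \emph{later} stages, so the losses of stage $r$ remain independent of its own randomness. Three difficulties remain.

First, the stages must not announce too many experts. We sample experts at random and keep them only while they stay ahead, so an expert is kept with probability roughly proportional to its lead. It then suffices to make the \emph{sum} of the leads of $N$ awake experts $\Ot(N)$, and polylogarithmic memory is enough for this.

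Second, the stages announce about $K$ experts in total. If every stage stored a weight for each of them, we would need $K^2$ weights. Instead, we treat the announced experts as a smaller instance of the same problem, and announce at most half as many at the next level. After logarithmically many levels, only $O(L)$ experts are left.

Third, an expert may beat stage $r$ just before the round in which earlier stages begin to announce it. To handle this, we track the first round from which expert $i$ is announced without interruption. If stage $r$ has regret $\rho$ against $i$ before that round, we show that it moves the round earlier by an amount proportional to $\rho^2$ in expectation. The total movement is at most $T$, so the squared regrets of all the stages share one budget.

\subsection{Three Subroutines}
All three subroutines receive loss vectors $z_t\in[0,1]^n$.

\paragraph{Mixing.} \Mix{} combines a changing collection of at most $2^L/T$ components, where component $a$ proposes $q_t^a\in\X$. It is a version of fixed share \citep{HW98} in which rounding plays the role of sharing. Each component has an integer weight $w_t(a)$, which is $1$ when it joins. The output and the update are
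\begin{equation}\label{eq:mix}
\omega_t(a)=\frac{w_t(a)}{\sum_b w_t(b)},\qquad p_t=\sum_a\omega_t(a)q_t^a,\qquad w_{t+1}(a)=1+\big\lfloor 2^L\omega_t(a)e^{m_t(p_t)-m_t(q_t^a)}\big\rfloor .
\end{equation}
\begin{lemma}\label{lem:mix}
\Mix{} stores $O(L)$ bits per component. If $a$ is present throughout an interval $I$, then $\sum_{t\in I}(m_t(p_t)-m_t(q_t^a))\le L$.
\end{lemma}

\paragraph{Watching.} $\Watch(A,p,\pi)$ maintains a list $W_t\subseteq A_t$ of experts that may be beating a reference sequence $p$. Let
\[
Z_i(t)=\sum_{\tau<t}\frac1T\big\lfloor T\big(m_\tau(p_\tau)-z_\tau(i)\big)\big\rfloor .
\]
Every pair of an expert and a dyadic interval is \emph{marked} independently with probability $\pi$. We put $i$ in $W_t$ if some interval $[a,b)$ with $a\le t$ is marked for $i$, the expert $i$ is awake throughout $[a,t]$, and
\begin{equation}\label{eq:keep}
Z_i(s)\ge1+\min_{a\le s'\le b}Z_i(s')\qquad\text{for all }s\in[b,t].
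\end{equation}
Condition \eqref{eq:keep} is empty while the interval is still running.

The marks for $[a,b)$ are drawn at the start of round $a$. For each running marked interval, we store the current value of $Z_i$ minus its minimum since $a$. For the finished intervals of $i$ that have not yet violated \eqref{eq:keep}, we store only the largest slack in \eqref{eq:keep}, since that interval is the last to fail. All records of $i$ are deleted when it falls asleep. The stored numbers are multiples of $1/T$ of size at most $T$, so \Watch{} uses $O(L^2)$ bits per member of $W_t$.

\begin{lemma}\label{lem:watch}
Fix the sequences $A$, $p$ and $z$ independently of the marks.
\begin{compactenum}[(i)]
\item For each $t$, the events $\{i\in W_t\}$ for $i\in A_t$ are independent, and $\Pr[i\in W_t]\le\pi L(1+D_t(i;p))$.
\item Let $s\le s'\le t\le T$, and let $i$ be awake throughout $[s,t]$. Suppose that $Y_i(p;s,t')\ge\Theta\ge6L$ for all $t'\in[s',t]$. Then, with probability at least $1-e^{-\pi\Theta/2}$, we have $i\in W_{t'}$ for all $t'\in[s',t]$.
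\end{compactenum}
\end{lemma}

\paragraph{Keeping the Leads Small.} $\Guard(A,N)$ takes a size bound $N=2^J$ with $J\le\nu=\lceil\log_2n\rceil$. It draws a $2L^3$-wise independent hash function $[n]\to\{0,1\}^\nu$, namely a random polynomial of degree less than $2L^3$ over the field with $2^\nu$ elements. For $j=0,\dots,J$, let $E_j$ be the set of experts whose hash value begins with $J-j$ zeros. Thus $\Pr[i\in E_j]=2^j/N$ and $E_J=[n]$. Starting from $p^{-1}_t=e_1$, layer $j=0,\dots,J$ does the following.
\begin{compactenum}
\item It runs $\Watch(A\cap E_j,\,p^{j-1},\,2^{-j})$ to obtain lists $W_t^j$.
\item It obtains $p^j_t$ by running \Mix{} on $p_t^{j-1}$ and the vertices $e_i$ with $i\in W^j_t$.
\end{compactenum}
The output of \Guard{} is $p^J$.

\begin{lemma}\label{lem:guard}
Fix $A$ and $z$ independently of the randomness of \Guard{}, with $|A_t|\le N$ for all $t$. With probability at least $1-3L2^{-L}$, \Guard{} never stores more than $O(L^{11})$ bits, and
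\begin{equation}\label{eq:leads}
\sum_{i\in A_t}\big(1+D_t(i;p^J)\big)\le\Lambda N\qquad\text{for all }t\le T .
\end{equation}
\end{lemma}

\subsection{Our Algorithm}
Let $K$ be a power of two with $4L\le K\le n$. We use \emph{levels} $l=0,\dots,\lambda$ with sizes
\[
N_0=2^{\lceil\log_2 n\rceil},\qquad N_l=K/2^{l-1}\quad(l\ge1),
\]
where $\lambda\ge1$ is chosen so that $4L\le N_\lambda<8L$. The learning rates and the sampling rates are
\begin{equation}\label{eq:rates}
\Hs=\Big\{1,\frac12,\frac14,\dots,\frac1T\Big\},\qquad \pi_l=\frac{N_{l+1}}{4KL^2\Lambda N_l}\quad(l<\lambda).
\end{equation}
There are at most $L$ levels and at most $L$ learning rates. Moreover, $N_l/N_{l+1}\le2n/K$ for all $l<\lambda$.

Stage $r$ has one \emph{module} for each level $l$ and each $\eta\in\Hs$. The module uses the losses $z_t=\eta c_{r,t}$ and awake sets $A^l_{r,t}$. It runs $\Guard(A_r^l,N_l)$, whose output we denote by $p_{r,t}^{l,\eta}$. If $l<\lambda$, it also runs $\Watch(A^l_r,p_r^{l,\eta},\pi_l)$, whose list $B_{r,t}^{l,\eta}$ contains the experts that the module \emph{announces}. The awake sets are
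\begin{equation}\label{eq:awake}
A^0_{r,t}=[n],\qquad A^{l+1}_{r,t}=\bigcup_{r'<r}\ \bigcup_{\eta\in\Hs}B^{l,\eta}_{r',t}.
\end{equation}
They are read from the lists of the earlier stages and are not stored again. Finally, $v_{r,t}$ is the output of \Mix{} on the components $p^{l,\eta}_{r,t}$, with losses $c_{r,t}/\sqrt T$. All subroutines use independent randomness. Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[t]
\caption{Frank--Wolfe with Relayed Experts}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $T$, $G$, $K$ and $\delta$
\STATE Initialize the modules of stages $1,\dots,K$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Set $x_{0,t}=e_1$
\FOR{$r=1$ \textbf{to} $K$}
\STATE Give the awake sets \eqref{eq:awake} to the modules of stage $r$
\STATE Obtain their outputs $p^{l,\eta}_{r,t}$ and their lists $B^{l,\eta}_{r,t}$
\STATE Combine the outputs into $v_{r,t}$, and compute $x_{r,t}$ by \eqref{eq:fw}
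\ENDFOR
\STATE Play $x_t=x_{K,t}$ and observe $f_t$
\STATE Update each stage $r$ with the required coordinates of $c_{r,t}$ in \eqref{eq:cost}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
Our first theorem concerns the stages alone, and does not require their losses to be gradients.

\begin{theorem}\label{thm:chain}
Suppose that, for every $r$, the vectors $c_{r,1},\dots,c_{r,T}\in[0,1]^n$ are determined by the randomness of stages $1,\dots,r-1$. With probability at least $1-\delta$, the $K$ stages together never store more than $O(KL^{13})$ bits, and
\[
\max_{i\in[n]}\ \sum_{r=1}^K[R_r(i)]_+=O\big(L^7\sqrt{nKT}\big).
\]
\end{theorem}

To respect a hard limit of $S$ bits, we let Algorithm~\ref{alg:main} discard its state and play $e_1$ from then on if the limit is about to be exceeded.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds whenever $CL^{14}\le S\le n$. For a suitable $K=\Theta(S/L^{13})$, Algorithm~\ref{alg:main} is an $S$-bit learner. Under Assumptions~\ref{ass:obl} and~\ref{ass:smooth}, with probability at least $1-\delta$,
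\[
\Reg_T\le CL^{14}\left(G\sqrt{\frac{nT}{S}}+\frac{\beta T}{S}\right).
\]
\end{theorem}

\noindent\textbf{Remark:} The regret never exceeds $2GT$, so taking $\delta=1/T$ gives the same bound in expectation, up to a constant. The algorithm does not need to know $\beta$. It reads a coordinate of $c_{r,t}$ only for expert $1$ and the experts on the lists of stage $r$, which makes $O(S)$ partial derivatives per round. Drawing the marks by enumeration takes $\Ot(nS)$ operations per round. We have not optimized the power of $L$.

\medskip
\noindent\textbf{Remark:} Portfolio selection with price relatives in $[\kappa,1]$ satisfies Assumption~\ref{ass:smooth} with $G=1/\kappa$ and $\beta=1/\kappa^2$. The theorem also applies to the unit $\ell_1$-ball, which is the image of a simplex with $2n$ vertices under a linear map that does not increase the $\ell_1$-norm.

\section{Lower Bounds and Linear Prediction}\label{sec:lower}
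We now show that both terms of Theorem~\ref{thm:upper} are necessary, and then turn to losses of a linear predictor.

\subsection{Smooth Losses}
\begin{theorem}\label{thm:lower}
Let $1\le S\le n/8$, $G>0$ and $\beta\ge0$. For every $S$-bit learner, there are losses satisfying Assumptions~\ref{ass:obl} and~\ref{ass:smooth} such that
\[
\E[\Reg_T]\ge\frac1{64}\min\left\{GT,\ G\sqrt{\frac{nT}{S}}+\frac{\beta T}{S}\right\}.
\]
\end{theorem}
\noindent\textbf{Remark:} The term $G\sqrt{nT/S}$ is the cost of finding a good coordinate. It is due to \citet{SWXZ22}, and we include a proof for our model. The term $\beta T/S$ is the cost of being unable to store the minimizer. Taking $\beta\ge GS$ shows that general Lipschitz convex losses force $\Omega(GT)$ regret even with $n/8$ bits, so some structure is necessary.

\subsection{Linear Prediction}
In the next two statements, the minimax regret is the smallest worst-case expected regret of an $S$-bit learner against oblivious sequences. We take $\delta=1/T$ and assume $CL^{14}\le S\le n/8$.

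\begin{corollary}\label{cor:ls}
For the losses $f_t(x)=(\ip{a_t}{x}-y_t)^2$ with $\|a_t\|_\infty\le1$ and $|y_t|\le1$, the minimax regret is $\Tt\big(\min\{T,\sqrt{nT/S}+T/S\}\big)$.
\end{corollary}

\begin{corollary}\label{cor:lip}
For the class of losses $f_t(x)=\phi_t(\ip{a_t}{x})$, where $\|a_t\|_\infty\le1$ and $\phi_t:\mathbb R\to\mathbb R$ is convex and $G$-Lipschitz, the minimax regret is $\Tt\big(G\min\{T,\sqrt{nT/S}+T/\sqrt S\}\big)$.
\end{corollary}

\noindent\textbf{Remark:} The losses in Corollary~\ref{cor:ls} are exp-concave. Hence exp-concavity does not improve the rate when the comparator is a convex combination and $S\le n/8$.

\section{Analysis}\label{sec:analysis}
We prove the lemmas first, followed by the upper bounds and the lower bounds. We will use the following fact several times. If $X$ is a sum of independent indicators with mean at most $\mu$, then
\begin{equation}\label{eq:mgf}
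\E[2^X]\le e^{\mu}\le2^{2\mu}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mix}}
Let $\widehat\omega_t(a)=\omega_t(a)e^{m_t(p_t)-m_t(q_t^a)}$. These numbers sum to one, because $e^{-m_t(\cdot)}$ is linear. The total weight is therefore always at most $2^L(1+1/T)$. This gives the memory bound and $\omega_t(a)\ge2^{-L-1}$. It also gives $\omega_{t+1}(a)\ge\widehat\omega_t(a)/(1+1/T)$ whenever $a$ is present in both rounds. For $I=[s,t]$, we obtain
\[
\sum_{\tau\in I}\big(m_\tau(p_\tau)-m_\tau(q^a_\tau)\big)
=\ln\frac{\widehat\omega_t(a)}{\omega_s(a)}+\sum_{\tau=s}^{t-1}\ln\frac{\widehat\omega_\tau(a)}{\omega_{\tau+1}(a)}
\le(L+1)\ln2+1\le L .
\]

\subsection{Proof of Lemma~\ref{lem:watch}}
Fix $i$ and $t$, and let $F(s)=\min_{s\le s'\le t}Z_i(s')$ for $s\le t$. The increments of $F$ lie in $[0,1]$. By the rounding in $Z_i$, for $s\le t'$,
\begin{equation}\label{eq:round}
Y_i(p;s,t')-1\le Z_i(t')-Z_i(s)\le Y_i(p;s,t').
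\end{equation}
Call a dyadic interval $[a,b)$ with $b\le t$ \emph{heavy} if $F(b)-F(a)\ge1$. Since $F(a)$ is the smaller of $F(b)$ and $\min_{a\le s'\le b}Z_i(s')$, the interval is heavy exactly when \eqref{eq:keep} holds.

For (i), independence holds because different experts have different marks. Let $s_0$ be the smallest round such that $i$ is awake throughout $[s_0,t]$. By \eqref{eq:round}, $F(t)-F(s_0)\le D_t(i;p)$. For each of the at most $L$ dyadic lengths, one interval contains $t$, and at most $D_t(i;p)$ intervals inside $[s_0,t)$ are heavy. Only marks on these intervals can put $i$ in $W_t$, so a union bound proves (i).

For (ii), the hypothesis and \eqref{eq:round} give $F(s')\ge Z_i(s)+\Theta-1\ge F(s)+\Theta-1$. We claim that the increase of $F$ over a dyadic interval is at most one plus the number of heavy intervals contained in it. This is clear if the interval is not heavy or has length one. Otherwise it follows by adding the bounds for the two halves, since the interval itself is one more heavy interval.

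The interval $[s,s')$ is a disjoint union of at most $2L$ dyadic intervals. It therefore contains at least $\Theta-1-2L\ge\Theta/2$ heavy intervals. If any of them is marked, then $i\in W_{t'}$ for all $t'\in[s',t]$. None is marked with probability at most $(1-\pi)^{\Theta/2}\le e^{-\pi\Theta/2}$.

\subsection{Proof of Lemma~\ref{lem:guard}}
We start with a deterministic fact. Fix a round $t$, an expert $i\in A_t$ and a set $V\subseteq A_t$. We say that $V$ \emph{covers} $i$ if the following holds for every $s\le t$ such that $i$ is awake throughout $[s,t]$. The interval $[s,t)$ can be cut into at most $L$ intervals, and each can be assigned a member of $V$ that is awake from its start through round $t$, so that the assigned experts have total loss at most $1+\sum_{\tau\in[s,t)}z_\tau(i)$. A set covers its own members, and enlarging it preserves covering.

\begin{lemma}\label{lem:cover}
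Every $E\subseteq A_t$ has a subset of size at most $2L^2$ that covers all members of $E$.
\end{lemma}
\begin{proof}
Let $\kappa=\log_2T+2\le L$. We first show that among any $\kappa$ members of $A_t$, one is covered by the others. Suppose not. Name them $1,\dots,\kappa$ so that the starting rounds at which covering fails satisfy $s_1\le\dots\le s_\kappa$. Put $s_{\kappa+1}=t$ and $I_k=[s_k,s_{k+1})$. Experts $1,\dots,k$ are awake throughout $[s_k,t]$. For $k\ge2$, let $w(k)$ be one of them with the least loss on $I_k$. Let $g_k\in[0,|I_k|]$ be the gap between the two smallest of their losses on $I_k$.

For $j\ge2$, assign to each $I_k$ with $k\ge j$ the best expert in $\{1,\dots,k\}\setminus\{j\}$. Its loss on $I_k$ minus that of $j$ equals $g_k$ if $w(k)=j$, and is at most $-g_k$ otherwise. Write $\alpha_j=\sum_{k\ge j:\,w(k)=j}g_k$. Since covering fails at $s_j$,
\[
\alpha_j>1+\sum_{k\ge j:\,w(k)\ne j}g_k\ge1+\sum_{j'>j}\alpha_{j'} .
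\]
Backward induction gives $\alpha_j>2^{\kappa-j}$. Hence $\alpha_2>T$, which is impossible.

It follows that any subset of $A_t$ has fewer than $L$ members that are not covered by its other members. We now build the required subset in steps. Let $U$ be the set of members of $E$ that are not yet covered. If $|U|\le2L$, we add all of $U$ and stop. Otherwise, draw $2L+1$ distinct members of $U$ in a uniformly random order. The last one is covered by the first $2L$ with probability greater than $1/2$. So some $2L$ members of $U$ cover at least half of $U$, and we add them. The process ends within $\log_2n+1\le L$ steps.
\end{proof}

The symmetry argument above is the sampling lemma of \citet{GW01}. Below we combine Lemma~\ref{lem:cover} with the union bound used for sample compression \citep{LW86}.

\paragraph{Regret of a Layer.} Condition on the hash function and on the layers below $j$. Let $i\in E_j$ be awake throughout $[s,t]$, and put $\Theta=6L2^j$. If $Y_i(p^{j-1};s,t)<\Theta$, then Lemma~\ref{lem:mix} gives $Y_i(p^j;s,t)\le\Theta+L$.

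Otherwise, let $s'\in[s,t]$ be the smallest round such that $Y_i(p^{j-1};s,t')\ge\Theta$ for all $t'\in[s',t]$. Then $s'>s$ and $Y_i(p^{j-1};s,s')\le\Theta+1$. By Lemma~\ref{lem:watch}(ii), $i$ is on the list of layer $j$ throughout $[s',t]$, except with probability $e^{-3L}$. We apply Lemma~\ref{lem:mix} to $p^{j-1}$ on $[s,s')$ and to $e_i$ on $[s',t)$, and get $Y_i(p^j;s,t)\le\Theta+1+2L\le9L2^j$.

There are at most $nT^2$ triples $(i,s,t)$, so this bound holds for all of them except with probability $2^{-L}$. By Lemma~\ref{lem:mix}, each further layer adds at most $L$. Therefore
\begin{equation}\label{eq:layer}
Y_i(p^k;s,t)\le2L^22^j\qquad\text{for all }k\ge j\text{ and all }i\in E_j\text{ awake throughout }[s,t].
\end{equation}

\paragraph{Few Experts Are Uncovered.} We use the following inequality of \citet{BR94}. If $d\ge4$ is even and $X$ is a sum of $d$-wise independent $[0,1]$-valued variables with mean $\mu$, then
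\[
\Pr[|X-\mu|\ge a]\le8\left(\frac{d\mu+d^2}{a^2}\right)^{d/2}\qquad\text{for all }a>0 .
\]
For $d=2L^3$ and $a=\mu/2+8d$, the right side is at most $8^{1-L^3}$.

Let $U_t(V)$ be the set of members of $A_t$ not covered by $V$. Consider the family consisting of $A_t$ and all sets $U_t(V)$ with $V\subseteq A_t$ and $|V|\le2L^2$. It has at most $2^{L^3}$ members and does not depend on the hash function. Except with probability $TL2^{L^3}8^{1-L^3}\le2^{-L}$, for every $t$, every $U$ in this family and every $j$,
\begin{equation}\label{eq:hash}
\frac12\cdot\frac{2^j|U|}{N}-16L^3\le|U\cap E_j|\le\frac32\cdot\frac{2^j|U|}{N}+16L^3 .
\end{equation}

Assume \eqref{eq:hash} and fix $t$. Let $V_j\subseteq A_t\cap E_j$ be the subset given by Lemma~\ref{lem:cover} for $E=A_t\cap E_j$. Put $U_j=U_t(V_j)$ and $U_{-1}=A_t$. For $j\ge0$, the set $U_j$ is disjoint from $E_j$, and in particular $U_J=\emptyset$. The two sides of \eqref{eq:hash}, together with $|A_t|\le N$, give
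\begin{equation}\label{eq:uncovered}
|U_j|\le32L^3N2^{-j},\qquad |U_j\cap E_k|\le64L^32^{k-j}\qquad(-1\le j<k\le J).
\end{equation}
If $i\in A_t\setminus U_j$, we apply \eqref{eq:layer} on each of the at most $L$ intervals in the definition of covering. This yields
\begin{equation}\label{eq:coveredlead}
1+D_t(i;p^k)\le2+2L^32^j\le3L^32^j\qquad(k\ge j).
\end{equation}
Group the experts $i\in A_t$ by the smallest $j\ge0$ with $i\notin U_j$. Group $j$ lies in $U_{j-1}$, so
\[
\sum_{i\in A_t}\big(1+D_t(i;p^J)\big)\le\sum_{j=0}^J64L^3N2^{-j}\cdot3L^32^j\le\Lambda N .
\]

\paragraph{Memory.} Condition on a hash function satisfying \eqref{eq:hash}, and on layers $j<k$ satisfying the regret bound above. The list $W^k_t$ is a subset of $A_t\cap E_k$. We count the members of $U_{k-1}\cap E_k$ in full, and group the other experts as before. By Lemma~\ref{lem:watch}(i), \eqref{eq:uncovered} and \eqref{eq:coveredlead}, $|W_t^k|$ is a sum of independent indicators with mean at most
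\[
128L^3+\sum_{j=0}^{k-1}64L^32^{k-j+1}\cdot2^{-k}L\cdot3L^32^j\le512L^8 .
\]
By \eqref{eq:mgf} and Markov's inequality, $|W^k_t|\le1024L^8+2L$ for all $t$, except with probability $T2^{-2L}\le2^{-L}$.

There are at most $L$ layers. Each list member takes $O(L^2)$ bits and the hash function takes $O(L^4)$ bits, so the total is $O(L^{11})$. The failure probabilities add up to at most $(2L+1)2^{-L}\le3L2^{-L}$.

\subsection{Proof of Theorem~\ref{thm:chain}}
We analyze the stages without any memory limit. Let $\F_r$ be generated by all the randomness of the stages before $r$, together with that of the \Guard{} subroutines of stage $r$. The losses, awake sets and outputs of stage $r$, over all rounds, are $\F_r$-measurable. The marks that define its lists $B_{r,t}^{l,\eta}$ are independent of $\F_r$. We use \eqref{eq:awake} to define $A^l_{K+1,t}$ as well.

\paragraph{Sizes of the Awake Sets.} Call a module \emph{regular} if its \Guard{} satisfies both conclusions of Lemma~\ref{lem:guard} with $N=N_l$. For a module of stage $r$, this event is $\F_r$-measurable. The inputs of a module are determined by the earlier stages. Hence, except with probability $3KL^32^{-L}$, every module whose awake sets all have size at most $N_l$ is regular.

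For $l<\lambda$, let $X^l_t$ be the sum of $|B^{l,\eta}_{r,t}|$ over all regular modules of level $l$. Given $\F_r$, the contribution of stage $r$ is a sum of independent indicators. By Lemma~\ref{lem:watch}(i) and \eqref{eq:leads}, its mean is at most
\[
|\Hs|\cdot\pi_lL\cdot\Lambda N_l\le\frac{N_{l+1}}{4K}.
\]
Applying \eqref{eq:mgf} stage by stage gives $\E[2^{X_t^l}]\le2^{N_{l+1}/2}$. Therefore $\Pr[X^l_t>N_{l+1}]\le2^{-N_{l+1}/2}\le2^{-2L}$.

Outside all these failure events, we argue by induction on $l$. We have $|A^0_{r,t}|=n\le N_0$. If the size bound holds at level $l$, then all modules of that level are regular, and so $|A^{l+1}_{r,t}|\le X^l_t\le N_{l+1}$. Hence all modules are regular. The \Guard{} subroutines use $KL^2\cdot O(L^{11})$ bits. The announced lists have at most $\sum_{l\ge1}N_l\le2K$ members in total, and the final \Mix{} of each stage uses $O(L^3)$ bits. This proves the memory bound.

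\paragraph{Splitting the Regret by Level.} Fix an expert $i$. Let $\theta^l_r$ be the smallest $\theta\in[1,T+1]$ such that $i\in A^l_{r,t}$ for all $t\in[\theta,T]$. The sets $A^l_{r,t}$ grow with $r$. They shrink with $l$, because $B^{l,\eta}_{r',t}\subseteq A^l_{r',t}\subseteq A^l_{r,t}$ for $r'<r$. Thus
\[
1=\theta_r^0\le\theta_r^1\le\dots\le\theta^\lambda_r,\qquad \theta^l_{r+1}\le\theta^l_r .
\]
Fix $r$, and let $Q(t)=\sum_{\tau<t}(\ip{v_{r,\tau}}{c_{r,\tau}}-c_{r,\tau}(i))$. Its increments lie in $[-1,1]$, and
\begin{equation}\label{eq:split}
R_r(i)=\sum_{l<\lambda}\big(Q(\theta_r^{l+1})-Q(\theta_r^l)\big)+Q(T+1)-Q(\theta^\lambda_r).
\end{equation}
By Lemma~\ref{lem:mix} and \eqref{eq:mixlin} with rate $1/\sqrt T$, on any interval the linear loss of $v_r$ exceeds that of each $p_r^{l,\eta}$ by at most $2L\sqrt T$. Using \eqref{eq:mixlin} again with rate $\eta$, we obtain
\begin{equation}\label{eq:transfer}
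Y_i(p_r^{l,\eta};s,t)\ge\eta\big(Q(t)-Q(s)-2L\sqrt T\big)-\eta^2(t-s)/8\qquad(s\le t),
\end{equation}
where $Y_i$ is computed with the losses $\eta c_r$ of the module.

\paragraph{The Last Level.} Suppose that the modules of stage $r$ are regular and $\theta_r^\lambda\le T$. Then \eqref{eq:leads} gives $Y_i(p_r^{\lambda,\eta};\theta_r^\lambda,T)\le8L\Lambda$. By \eqref{eq:transfer}, for every $\eta\in\Hs$,
\[
Q(T+1)-Q(\theta_r^\lambda)\le1+2L\sqrt T+8L\Lambda/\eta+\eta T/8 .
\]
If $L\Lambda\le T$, we choose $\eta$ within a factor of two of $\sqrt{L\Lambda/T}$. Otherwise we use the trivial bound $T\le\sqrt{L\Lambda T}$. In both cases, and trivially when $\theta_r^\lambda=T+1$,
\begin{equation}\label{eq:last}
Q(T+1)-Q(\theta_r^\lambda)=O(L^4\sqrt T).
\end{equation}

\paragraph{The Other Levels.} Fix $l<\lambda$, and define
\[
d_r^l=\E\big[\theta_r^{l+1}-\theta_{r+1}^{l+1}\mid\F_r\big]\ge0 .
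\]
We claim that whenever the modules of stage $r$ are regular,
\begin{equation}\label{eq:key}
Q(\theta_r^{l+1})-Q(\theta_r^l)\le1+4L^2\sqrt T+L\sqrt{32\,d_r^l/\pi_l}.
\end{equation}
Write $\sigma=\theta_r^l$ and $\theta=\theta_r^{l+1}$. We may assume $\sigma<\theta$. Put $t=\theta-1$, so that $i$ is awake at level $l$ throughout $[\sigma,t]$. Define
\[
F(s)=\min_{s\le s'\le t}Q(s'),\qquad s_h=\max\{\sigma,\theta-2^h\}\quad(h=0,\dots,\log_2T).
\]
The rounds $s_h$ decrease from $t$ to $\sigma$. Choose $h<\log_2T$ to maximize $\rho=F(s_h)-F(s_{h+1})$. Both $h$ and $\rho$ are $\F_r$-measurable, and
\[
Q(\theta)-Q(\sigma)\le1+F(t)-F(\sigma)\le1+L\rho .
\]
If $\rho<4L\sqrt T$, this proves \eqref{eq:key}. So suppose $\rho\ge4L\sqrt T$.

Since $\rho>0$, we have $s_h>s_{h+1}$ and hence $s_h=\theta-2^h$. The increments of $F$ are at most one, so $\rho\le2^h$. Let $s\in[s_{h+1},s_h)$ attain the minimum defining $F(s_{h+1})$. For every $t'\in[s_h,t]$, we have $Q(t')-Q(s)\ge\rho$ and $t'-s\le2^{h+1}$. Because $1/T\le\rho/2^h\le1$, there is an $\eta\in\Hs$ with $\rho/2^{h+1}\le\eta\le\rho/2^h$. For this $\eta$, \eqref{eq:transfer} gives
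\[
Y_i(p_r^{l,\eta};s,t')\ge\frac{\eta\rho}{2}-\frac{\eta^22^h}{4}\ge\frac{\eta\rho}{4}\ge\frac{\rho^2}{2^{h+3}}=:\Theta\qquad\text{for all }t'\in[s_h,t].
\]
As $2^h\le T/2$, we have $\Theta\ge4L^2\ge6L$. Regularity gives $\Theta\le D_t(i;p_r^{l,\eta})\le\Lambda N_l$, so $\pi_l\Theta\le1$.

By Lemma~\ref{lem:watch}(ii), with conditional probability at least $1-e^{-\pi_l\Theta/2}\ge\pi_l\Theta/4$, stage $r$ announces $i$ at level $l$ throughout $[s_h,t]$. The earlier stages already announce it throughout $[t+1,T]$. In that event $\theta^{l+1}_{r+1}\le\theta-2^h$. Therefore
\[
d_r^l\ge2^h\cdot\frac{\pi_l\Theta}{4}=\frac{\pi_l\rho^2}{32},
\]
in which the time scale $2^h$ has cancelled. This proves \eqref{eq:key}.

\paragraph{Summing over the Stages.} Let $y_r=(\theta^{l+1}_r-\theta^{l+1}_{r+1})/T\in[0,1]$. This variable is determined by stages $1,\dots,r$, and $\sum_ry_r\le1$. Since $2^{-y}\le1-y/2$ on $[0,1]$,
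\[
\E[2^{-y_r}\mid\F_r]\le1-d^l_r/(2T)\le2^{-d_r^l/(2T)} .
\]
Hence $2^{\sum_r(d_r^l/(2T)-y_r)}$ has expectation at most one. By Markov's inequality, except with probability $2^{-L}$,
\[
\sum_{r=1}^Kd_r^l\le2T(L+1)\le4LT .
\]
From \eqref{eq:rates}, $1/\pi_l\le8L^2\Lambda n=O(L^9n)$. The Cauchy--Schwarz inequality now gives
\[
\sum_{r=1}^K\sqrt{d^l_r/\pi_l}=O\big(L^5\sqrt{nKT}\big).
\]
We substitute \eqref{eq:last} and \eqref{eq:key} into \eqref{eq:split}. The resulting upper bound on $R_r(i)$ is nonnegative, so it also bounds $[R_r(i)]_+$. Summing over $r$ and using $K\le n$,
\[
\sum_{r=1}^K[R_r(i)]_+=O\big(KL^4\sqrt T+L^7\sqrt{nKT}\big)=O\big(L^7\sqrt{nKT}\big).
\]
After a union bound over $i$ and $l$, the total failure probability is at most
\[
3KL^32^{-L}+LT2^{-2L}+nL2^{-L}\le5nL^32^{-L}\le\delta .
\]

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
Let $u$ attain the minimum in \eqref{eq:regret}, and let $\Delta_r=\sum_t(f_t(x_{r,t})-f_t(u))$. Write $g=\nabla f_t(x_{r-1,t})$. The simplex has $\ell_1$-diameter $2$, so smoothness and convexity give
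\begin{align*}
f_t(x_{r,t})&\le f_t(x_{r-1,t})+\gamma_r\ip{g}{v_{r,t}-u}+\gamma_r\ip{g}{u-x_{r-1,t}}+2\beta\gamma_r^2\\
&\le f_t(x_{r-1,t})+\gamma_r\ip{g}{v_{r,t}-u}-\gamma_r\big(f_t(x_{r-1,t})-f_t(u)\big)+2\beta\gamma_r^2 .
\end{align*}
By \eqref{eq:cost}, $\ip{g}{v_{r,t}-u}=2G\ip{c_{r,t}}{v_{r,t}-u}$. Summing over $t$ and multiplying by $r(r+1)$,
\[
r(r+1)\Delta_r\le(r-1)r\Delta_{r-1}+4Gr\sum_iu(i)R_r(i)+8\beta T .
\]
Summing over $r$ and dividing by $K(K+1)$ proves \eqref{eq:fwbound}.

By Assumption~\ref{ass:obl} and induction on $r$, the points $x_{r-1,t}$, and hence the vectors $c_{r,t}$, are determined by the randomness of the stages before $r$. So Theorem~\ref{thm:chain} applies. Let $C_0KL^{13}$ be its memory bound, including one bit to signal overflow, where $C_0\ge1$. Take $K$ to be the largest power of two not exceeding $S/(C_0L^{13})$. If $C\ge8C_0$, then $4L\le K\le n$. With probability at least $1-\delta$, the memory limit is never exceeded, and \eqref{eq:fwbound} gives
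\[
\Reg_T=O\left(GL^7\sqrt{\frac{nT}{K}}+\frac{\beta T}{K}\right)=O\left(L^{13.5}G\sqrt{\frac{nT}{S}}+L^{13}\frac{\beta T}{S}\right).
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
We use random loss sequences that are independent of the learner. A fixed bad sequence then exists by averaging.

Both parts of the proof rely on one inequality. Let $\xi$ be uniform on $\{\pm1\}^m$ and independent of $\zeta$. Let $M$ be any random variable with at most $2^S$ values, and put $\mu_i=\E[\xi(i)\mid M,\zeta]$. By Pinsker's inequality and the independence of the coordinates,
\begin{equation}\label{eq:info}
\sum_{i=1}^m\E[\mu_i^2]\le2\sum_{i=1}^mI(\xi(i);M,\zeta)\le2I(\xi;M\mid\zeta)\le2S .
\end{equation}

\begin{lemma}\label{lem:detect}
Let $f_t$ be a fixed function of $(\xi_t,\zeta_t)$, where these pairs are independent and identically distributed. Under $P_0$, let $\xi_t$ be uniform on $\{\pm1\}^m$ and independent of $\zeta_t$. Under $P_i$, let each pair have density $1+\xi(i)w(\zeta)$ with respect to $P_0$, where $|w|\le\rho\le1/2$. For any $S$-bit learner and any $t\le T$, the total variation distance between the laws of $x_t$ under $P_0$ and $P_i$, averaged over $i\in[m]$, is at most $\rho\sqrt{TS/m}$.
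\end{lemma}
\begin{proof}
Fix a round and the previous state, and let $M$ be the next state. Its law under $P_i$ has density $1+\psi_i(M)$ with respect to its law under $P_0$, where $\psi_i(M)=\E_0[\xi(i)w(\zeta)\mid M]$. We have $\E_0[\psi_i]=0$ and $|\psi_i|\le1/2$. Since $-\ln(1+\psi)\le-\psi+\psi^2$ in this range, the divergence $\mathrm{KL}(P_0\|P_i)$ for this step is at most
\[
\E_0[\psi_i^2]\le\rho^2\,\E_0[\mu_i^2].
\]
By \eqref{eq:info}, the sum over $i$ is at most $2\rho^2S$. By the chain rule, the divergences for the whole sequence of states sum to at most $2\rho^2TS$. Data processing, Pinsker's inequality and Jensen's inequality finish the proof.
\end{proof}

\paragraph{Finding a Coordinate.} Take $m=n$, $f_t(x)=-G\ip{\xi_t}{x}$, and
\[
w\equiv\rho=\min\Big\{\frac12,\frac14\sqrt{\frac{n}{TS}}\Big\}.
\]
Under $P_i$, the expected regret against $e_i$ is $G\rho\sum_t(1-\E_i[x_t(i)])$. By Lemma~\ref{lem:detect}, the average of $\E_i[x_t(i)]$ over $i$ is at most $1/n+1/4\le1/2$. So for some $i$,
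\begin{equation}\label{eq:lb1}
\E_i[\Reg_T]\ge\frac{G\rho T}{2}\ge\frac G8\min\big\{T,\sqrt{nT/S}\big\}.
\end{equation}

\paragraph{Storing the Minimizer.} Let $k=4S$, so that $2k\le n$. Draw $b\in\{\pm1\}^k$ uniformly, and define $u\in\X$ by
\begin{equation}\label{eq:u}
u(2j-1)=\frac{1+b(j)}{2k},\qquad u(2j)=\frac{1-b(j)}{2k}\qquad(j\le k),
\end{equation}
with all other coordinates zero. Let $\bar x_t$ be obtained from $x_t$ by clipping its first $2k$ coordinates to $[0,1/k]$ and setting the others to zero. However the losses depend on $b$, the decision $x_t$ is independent of $b$ given $M_{t-1}$. Applying \eqref{eq:info} with $\xi=b$ and $\mu_j=\E[b(j)\mid M_{t-1}]$, we get
\begin{equation}\label{eq:store}
\E\|\bar x_t-u\|_2^2\ge\sum_{j=1}^k2\cdot\frac{1-\E[\mu_j^2]}{4k^2}\ge\frac{k-2S}{2k^2}=\frac1{4k}.
\end{equation}
Put $\beta'=\min\{\beta,Gk\}$. Let $H$ be the Huber function that equals $\beta'y^2/2$ for $|y|\le1/k$ and continues linearly outside this range. In every round, use $f_t(x)=\sum_{i\le2k}H(x(i)-u(i))$. This function satisfies Assumption~\ref{ass:smooth} and vanishes at $u$. Moreover, $f_t(x_t)\ge\frac{\beta'}2\|\bar x_t-u\|_2^2$. Hence
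\begin{equation}\label{eq:lb2}
\E[\Reg_T]\ge\frac{\beta'T}{8k}\ge\frac1{32}\min\Big\{GT,\frac{\beta T}{S}\Big\}.
\end{equation}
The larger of \eqref{eq:lb1} and \eqref{eq:lb2} is at least their average, which proves the theorem.

\subsection{Proof of Corollary~\ref{cor:ls}}
The upper bound follows from Theorem~\ref{thm:upper} with $G=4$ and $\beta=2$, together with the trivial bound.

For the lower bound, first take $u$ from \eqref{eq:u}, independent uniform vectors $a_t\in\{\pm1\}^n$, and $y_t=\ip{a_t}{u}$. Then $f_t(u)=0$ and $\E[f_t(x_t)]=\E\|x_t-u\|_2^2$. By \eqref{eq:store}, the expected regret is at least $T/(16S)$.

Next, let $s=\max\{2,\lceil4\sqrt{TS/n}\rceil\}$. It remains to prove a lower bound of $T/(32s)$, which is $\Omega(\min\{T,\sqrt{nT/S}\})$. If $s>n/16$, then $s>S/2$ and the previous bound suffices. So assume $s\le n/16$.

Draw a uniform set $U'\subset[n]$ of size $s-1$ and a uniform $i\notin U'$. Let $u$ be the uniform distribution on $U=U'\cup\{i\}$. In each round, draw $(\xi_t,y_t)\in\{\pm1\}^{n+1}$ with density $1+y\ip{\xi}{u}/2$ with respect to the uniform distribution, and set $a_t=\xi_t/2$. Given $u$, the vector $\xi_t$ is uniform and $\E[y_t\mid a_t]=\ip{a_t}{u}$. Therefore
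\[
\E[f_t(x_t)-f_t(u)]=\tfrac14\,\E\|x_t-u\|_2^2 .
\]

Condition on $U'$. Let $\zeta$ consist of $y$ and the coordinates of $\xi$ in $U'$. Let $P_0$ have density
\[
q(\zeta)=1+\frac{y}{2s}\sum_{j\in U'}\xi(j)\ge\frac12 .
\]
Lemma~\ref{lem:detect} applies to the other $m=n-s+1\ge15n/16$ coordinates, with $w=y/(2sq)$ and $\rho=1/s$. At most $2s$ coordinates of a point in $\X$ can be at least $1/(2s)$. Hence
\[
\Pr\Big[x_t(i)\ge\frac1{2s}\Big]\le\frac{2s}{m}+\frac1s\sqrt{\frac{TS}{m}}\le\frac2{15}+\frac13<\frac12 .
\]
Given $U$, the index $i$ is uniform on $U$ and independent of $x_t$. It follows that
\[
\E\|x_t-u\|_2^2\ge s\cdot\frac12\cdot\frac1{4s^2}=\frac1{8s},
\]
so the expected regret is at least $T/(32s)$.

\subsection{Proof of Corollary~\ref{cor:lip}}
For $\beta>0$, let $\widetilde\phi_t(y)=\min_{y'}\{\phi_t(y')+\frac\beta2(y-y')^2\}$ be the Moreau envelope of $\phi_t$. It is convex, $G$-Lipschitz and $\beta$-smooth, and it satisfies $\phi_t-G^2/(2\beta)\le\widetilde\phi_t\le\phi_t$. The functions $\widetilde\phi_t(\ip{a_t}{x})$ satisfy Assumptions~\ref{ass:obl} and~\ref{ass:smooth}. Running Algorithm~\ref{alg:main} on them gives regret
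\[
\Ot\big(G\sqrt{nT/S}+\beta T/S\big)+\frac{G^2T}{2\beta}
\]
for the original losses. Choosing $\beta=G\sqrt S$ proves the upper bound.

The class contains the linear losses used for \eqref{eq:lb1}. For the remaining term, take $u$ from \eqref{eq:u}, independent uniform vectors $a_t\in\{\pm1\}^n$, and $f_t(x)=G|\ip{a_t}{x-u}|$. Khintchine's inequality states that $\E|\ip{a_t}{w}|\ge\|w\|_2/\sqrt2$ for every fixed $w$ \citep{Szarek76}. Since $\|\bar x_t-u\|_2\le\sqrt{2/k}$, \eqref{eq:store} yields
\[
\E[f_t(x_t)]\ge\frac{G}{\sqrt2}\,\E\|\bar x_t-u\|_2\ge\frac G{\sqrt2}\cdot\frac{\E\|\bar x_t-u\|_2^2}{\sqrt{2/k}}\ge\frac{G}{8\sqrt k}=\frac{G}{16\sqrt S}.
\]
As $f_t(u)=0$, summing over $t$ completes the proof.

\section{Conclusion and Future Work}\label{sec:conclusion}
We have determined, up to logarithmic factors, the regret achievable with sublinear memory for smooth convex losses on the simplex, for least squares, and for Lipschitz losses of a linear predictor. For smooth losses, competing with the best mixture costs as much as competing with the best expert, plus a term $\beta T/S$ for storing the mixture. The main new ingredient is a way for a chain of small learners to share their search while each of them still faces oblivious losses.

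Several questions remain. First, our algorithm evaluates partial derivatives at $K$ different points in each round, and we do not know the tradeoff when only $\nabla f_t(x_t)$ is revealed. Second, the logarithmic factors are large, and reducing them would be necessary for practical use. Third, we have assumed an oblivious adversary, and it would be interesting to determine the tradeoff when the convex losses themselves may depend on past decisions.

\begin{thebibliography}{99}
\small
\bibitem[Aamand et~al.(2023)]{ACNS23}
A.~Aamand, J.~Y. Chen, H.~L. Nguyen, and S.~Silwal. Improved space bounds for learning with experts. arXiv:2303.01453, 2023.

\bibitem[Bellare and Rompel(1994)]{BR94}
M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. In \emph{FOCS}, 1994.

\bibitem[Beygelzimer et~al.(2015)]{BHKL15}
A.~Beygelzimer, E.~Hazan, S.~Kale, and H.~Luo. Online gradient boosting. In \emph{NeurIPS}, 2015.

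\bibitem[Braverman et~al.(2026)]{BGWWZ26}
V.~Braverman, S.~Garg, C.~Wang, D.~P. Woodruff, and S.~Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

\bibitem[Brukhim et~al.(2026)]{BCC26}
N.~Brukhim, N.~Cesa-Bianchi, and C.~Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.

\bibitem[Chen et~al.(2018)]{CHK18}
L.~Chen, H.~Hassani, and A.~Karbasi. Online continuous submodular maximization. In \emph{AISTATS}, 2018.

\bibitem[Clarkson(2010)]{Clarkson10}
K.~L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Transactions on Algorithms}, 6(4), 2010.

\bibitem[Cover(1991)]{Cover91}
T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1(1), 1991.

\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

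\bibitem[G\"artner and Welzl(2001)]{GW01}
B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem[Hazan and Singh(2021)]{HS21}
E.~Hazan and K.~Singh. Boosting for online convex optimization. In \emph{ICML}, 2021.

\bibitem[Helmbold et~al.(1998)]{Helmbold98}
D.~P. Helmbold, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth. On-line portfolio selection using multiplicative updates. \emph{Mathematical Finance}, 8(4), 1998.

\bibitem[Herbster and Warmuth(1998)]{HW98}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2), 1998.

\bibitem[Jaggi(2013)]{Jaggi13}
M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Kivinen and Warmuth(1997)]{KW97}
J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132(1), 1997.

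\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Marsden et~al.(2022)]{MSSV22}
A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem[Peng and Rubinstein(2023)]{PR23}
B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. In \emph{FOCS}, 2023. arXiv:2303.01673.

\bibitem[Peng and Zhang(2023)]{PZ23}
B.~Peng and F.~Zhang. Online prediction in sub-linear space. In \emph{SODA}, 2023. arXiv:2207.07974.

\bibitem[Shamir(2014)]{Shamir14}
O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{NeurIPS}, 2014.

\bibitem[Sharan et~al.(2019)]{SSV19}
V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}, 2019.

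\bibitem[Srinivas et~al.(2022)]{SWXZ22}
V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou. Memory bounds for the experts problem. In \emph{STOC}, 2022. arXiv:2204.09837.

\bibitem[Steinhardt and Duchi(2015)]{SD15}
J.~Steinhardt and J.~Duchi. Minimax rates for memory-bounded sparse linear regression. In \emph{COLT}, 2015.

\bibitem[Szarek(1976)]{Szarek76}
S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58, 1976.

\bibitem[Xing et~al.(2026)]{Xing26}
S.~Xing, K.~Wu, H.~He, Y.~Guo, and Y.~Shi. Agentic group evolution for frontier scientific discovery. arXiv:2612.00750, 2026.
\end{thebibliography}

\end{document}
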